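# A Sharp Fitness Ceiling for Variational Search Distributions on Noisy Gaussian Process Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational search distributions (VSD) look for rare, fit designs by sampling from a prior conditioned on a measurement exceeding a threshold. We determine how far such a search can get. Suppose that fitness is a centred Gaussian process of variance at most one on a finite space, that measurements carry Gaussian noise of variance $\sigma^2>0$, and that inference and the variational fit are exact. Let $\kappa=1+2/\sigma^2$.

For every kernel, fixed design prior and threshold rule, with high probability none of $T$ sequential measurements exceeds both its own threshold and $(1+o(1))\sqrt{2\kappa(1+\sigma^2)\log T}$. Additive landscapes attain this constant. If thresholds never exceed the best measurement of the run, as with quantile rules, VSD is at most polynomially faster than random search on every such landscape.

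For these thresholds, a ceiling of order $\sqrt{\log M}$ also holds without noise for the categorical kernel on length-$M$ sequences, under a uniform prior and a polynomial budget. On additive landscapes, placing the threshold far above the data gives an exponential improvement.

## 1 Introduction

We study the search power of *active generation*, introduced by Steinberg et al. (2025). Their method, VSD, fits a generative model to the distribution of designs $x$ given that the measured fitness $y$ exceeds a threshold $\tau$. It then evaluates samples from that model. To find a rare class, $\tau$ is held fixed. To optimize, $\tau$ is raised along quantiles of the observations.

Under a Gaussian process (GP) prior, they prove that VSD converges to this conditional distribution. They also bound by $O(\sqrt T)$ the gap between its number of hits ($y>\tau$) and that of an oracle that knows the landscape. These guarantees do not say how many hits the oracle gets, or how rare a design either can reach.

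There is reason to hope for a great deal. With a known landscape and no noise, repeatedly conditioning on beating the record reaches the top fraction $\rho$ of the prior in $O(\log(1/\rho))$ draws (Zabinsky & Smith, 1992). Random search needs about $1/\rho$.

We show that any fixed amount of noise reduces this exponential advantage to a polynomial one, on every centred GP. Most designs that exceed a high threshold do so by luck, and so they fail when measured again. Working with a well-specified GP and a fixed design prior, we contribute: (1) a ceiling on the thresholds that VSD can beat, uniform over kernels, priors and threshold rules; (2) a polynomial limit on its advantage over random search when thresholds stay within the observed range; (3) an example attaining the ceiling, and another where unlearnable interactions take the place of noise; and (4) a threshold choice that escapes the limit.

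## 2 Setting and Main Results

### 2.1 The search problem

**Assumption 2.1.** The design space $\mathcal X$ is finite and $p$ is a fixed distribution on it. The landscape is $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. Evaluating $x$ returns $y=f(x)+\epsilon$, with fresh noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

Up to scaling, this is the model in Appendix E of Steinberg et al. Let $\bar\Psi$ be the standard normal upper tail function, and define
$$s^2=1+\sigma^2,\qquad \kappa=1+\frac2{\sigma^2},\qquad \ell^*(x,u)=\bar\Psi\Big(\frac{u-f(x)}\sigma\Big),$$
$$Z(u)=\mathbb E_p[\ell^*(x,u)],\qquad h(u)=\frac{\mathbb E_p[\ell^*(x,u)^2]}{Z(u)}.$$
Here $\mathbb E_p$ averages over $x\sim p$ only. Thus $Z(u)$ is the hit rate of random search at level $u$, and $h(u)$ is that of the oracle sampling from $p(x\mid y>u,f)$.

### 2.2 Variational search distributions

VSD runs for $T$ rounds of $B$ evaluations. Let $\mathcal F_t$ be the information at the start of round $t$. Unless stated otherwise, it is generated by earlier evaluations and independent randomness. Given an $\mathcal F_t$-measurable threshold $\tau_t\in[-\infty,\infty)$, the exact optimum of the variational objective is
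$$q_t(x)=\frac{p(x)\ell_t(x)}{\mathbb E_p[\ell_t]},\qquad \ell_t(x)=\mathbb E[\ell^*(x,\tau_t)\mid\mathcal F_t].\tag{1}$$
With posterior mean $\mu_t$ and variance $\sigma_t^2$, this $\ell_t$ is the probability of improvement $\bar\Psi\big((\tau_t-\mu_t)/\sqrt{\sigma_t^2+\sigma^2}\big)$.

**Assumption 2.2.** Given $\mathcal F_t$, the designs of round $t$ are chosen independently of $f$, and each has law at most $\Lambda q_t$, for a constant $\Lambda\ge1$.

*Exact VSD* has $\Lambda=1$. Larger values allow an imperfect fit, or screening $\Lambda$ draws from $q_t$ by any rule before evaluation. We write
$$n=\Lambda B^2T.$$
For exact VSD, $n$ is at most the square of the number of evaluations, and it equals that number when $B=1$.

Let $Y_t$ be the largest measurement in rounds $1,\dots,t$, with $Y_0=-\infty$. Thresholds are *in range* if $\tau_t\le Y_{t-1}$ for all $t$. This includes every empirical quantile schedule. An initial sample from $p$ counts as rounds with $\tau_t=-\infty$.

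### 2.3 Theoretical analysis

Below, $C_\sigma$ denotes constants that depend only on $\sigma$ and are bounded on compact subsets of $(0,\infty)$. Proofs are in Appendix A. We begin with the oracle.

**Proposition 2.1.** *Under Assumption 2.1, let $\eta,\delta\in(0,1/2]$. With probability at least $1-\delta$,*
$$h(u)\le\eta\quad\text{for all }u\ge\sqrt{2\kappa s^2\log(1/\eta)}+C_\sigma\sqrt{\log(1/\delta)}.$$

Steinberg et al. remark that VSD approaches one hit per evaluation if the oracle achieves that rate. At high thresholds, the oracle's rate is instead exponentially small in $\tau^2$ with high probability, whatever the kernel and prior. VSD inherits this limit.

**Theorem 2.2 (ceiling).** *Under Assumptions 2.1 and 2.2, let $\delta\in(0,1/2]$ and*
$$u^*=\sqrt{2\kappa s^2\log n}+C_\sigma\sqrt{\log(1/\delta)}.$$
*For any threshold rule, with probability at least $1-\delta$, every measurement of every round $t\le T$ satisfies $y\le\max\{\tau_t,u^*\}$. In particular, in-range thresholds give $Y_T\le u^*$. This remains true if $\mathcal F_1$ contains arbitrary information about $f$, with $\ell_t$ defined by (1).*

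The leading term is the typical maximum of $n^\kappa$ independent $\mathcal N(0,s^2)$ variables. For a fixed threshold $\tau\to\infty$, a first hit requires $n\ge\exp\big((1-o(1))\tau^2/(2\kappa s^2)\big)$. No amount of initial data shortens this wait.

The next result compares VSD with random search on the same landscape. It applies to any target class, including the top designs by true fitness.

**Theorem 2.3 (polynomial advantage).** *Under Assumptions 2.1 and 2.2, suppose that thresholds are in range. Let $\mathcal S=\mathcal S(f)\subseteq\mathcal X$ satisfy $p(\mathcal S)\le n^{-(2\kappa+4)}$. Then VSD evaluates a member of $\mathcal S$ with probability at most $\varepsilon_\sigma(n)$, where $\varepsilon_\sigma$ depends only on $\sigma$ and $\varepsilon_\sigma(n)\to0$ as $n\to\infty$.*

## 3 Related Work

We first discuss methods with the same target, and then the origins of our arguments.

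A prior multiplied by a probability of exceeding a threshold is also the target of conditioning by adaptive sampling (Brookes et al., 2019) and active flow matching (Grewal et al., 2026). Our bounds apply to any method whose proposals satisfy Assumption 2.2. Oliveira et al. (2025) observe that convergence to such a target does not ensure optimization, and they leave cumulative regret for future work. Fackeldey & Schütte (2026) bound hitting times of generative selection in terms of escape probabilities taken as given. Awasthi et al. (2025) obtain guarantees for a different target, an exponential tilt of the prior. We know of no earlier lower bound for (1) that holds for every centred GP and design prior.

| Search rule | Evaluations to reach the top fraction $\rho$ |
|---|---|
| Random search | about $1/\rho$ |
| Conditioning on the record, known $f$, no noise | $O(\log(1/\rho))$ (Zabinsky & Smith, 1992) |
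| Exact VSD, $B=1$, in range, Assumption 2.1 | at least $\rho^{-1/(2\kappa+4)}$ (Theorem 2.3) |

That conditioning on outcomes selects for luck is known in reinforcement learning (Paster et al., 2022). If the values of a known $f$ were exactly standard normal under $p$, then $\kappa$ would follow from the classical bivariate normal tail (Ledford & Tawn, 1996). Our task is to show that arbitrary correlations, arbitrary prior weights and adaptive learning cannot do better.

Rotating two copies of a Gaussian field to study its level sets is an established technique (Chatterjee et al., 2013; Ding et al., 2015). Lemma A.1 uses it to obtain a weighted, non-asymptotic inequality with the sharp exponent. Proposition 4.3 adapts the known link between probability of improvement and confidence bounds (Jones, 2001; Wang et al., 2016) to sampling, using the analysis of Srinivas et al. (2010).

## 4 Examples

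Proofs for this section are in Appendix B.

### 4.1 Additive landscapes

The *additive landscape* has $\mathcal X=\{\pm1\}^M$, uniform $p$, and $f(x)=\langle g,x\rangle/\sqrt M$ with $g\sim\mathcal N(0,I)$.

**Theorem 4.1.** *Fix $\sigma>0$ and let $M=\lceil\log^2T\rceil$. Run exact VSD on the additive landscape with $B=1$ and $\tau_t=Y_{t-1}$. Then $Y_T/\sqrt{2\kappa s^2\log T}\to1$ in probability as $T\to\infty$.*

So the constant in Theorem 2.2 cannot be lowered.

This example also tests Theorem 2.3. With high probability all noise terms are at most $(1+o(1))\sigma\sqrt{2\log T}$, so VSD finds a design with $f(x)\ge(s\sqrt\kappa-\sigma-o(1))\sqrt{2\log T}$. By Hoeffding's inequality, such designs have prior mass at most $T^{-(s\sqrt\kappa-\sigma)^2+o(1)}$. The exponent $2\kappa+4$ is therefore optimal up to a factor that tends to 2 as $\sigma\to0$.

### 4.2 The categorical kernel without noise

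Better measurements need not remove the ceiling. Let $\mathcal X=\mathcal V^M$ with $|\mathcal V|\ge2$, and let $k(x,x')=\exp(-\theta d_H(x,x')/M)$, where $d_H$ is Hamming distance. This is the categorical kernel from the GP experiments of Steinberg et al., with equal length-scales and with the indicator read as counting mismatches.

**Theorem 4.2.** *Fix $\mathcal V$, $\theta>0$ and an integer $D\ge1$. Let $f\sim\mathcal{GP}(0,k)$, let $p$ be uniform, and let evaluations be noiseless, so that $\ell_t(x)=\mathbb P[f(x)>\tau_t\mid\mathcal F_t]$. Suppose that Assumption 2.2 holds, thresholds are in range, and $n\le M^D$. Then $Y_T\le C\sqrt{\log M}$ with probability tending to one as $M\to\infty$, where $C=C(|\mathcal V|,\theta,D)$.*

For comparison, $\max f$ is of order $\sqrt M$, by Sudakov's inequality applied to a code of linear distance and exponential size. Interactions of degree above $D$ cannot be learned within the budget, and they act as noise.

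### 4.3 Thresholds above the data

Let $\Gamma\in[1,T]$ bound $\sum_{t\le T}\sigma_t^2(x_t)$ for every design sequence. This sum is at most $C_\sigma$ times the maximum information gain (Srinivas et al., 2010).

**Proposition 4.3.** *Under Assumption 2.1, let $p_{\min}=\min_xp(x)>0$, $\delta\in(0,1)$ and $R=\log(2T/(\delta p_{\min}))$. Run exact VSD with $B=1$ and the constant threshold $\tau=6\sqrt{RT/\Gamma}$. With probability at least $1-\delta$,*
$$\sum_{t\le T}\big(\max f-f(x_t)\big)\le(s^2+12/\sigma^2)\sqrt{RT\Gamma}.$$

**Corollary 4.4.** *Fix $\sigma>0$ and run exact VSD with $B=1$ on the additive landscape. With a suitable constant threshold, it measures a value above $\sqrt M/2$ within $O(M\log M)$ evaluations. If all thresholds are at most $\sqrt M/2$, or are in range, it needs $e^{\Omega(M)}$ evaluations. Both statements hold with probability tending to one as $M\to\infty$.*

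## 5 Conclusion

For a well-specified centred GP with noise, we have found the exact worst-case constant in the highest threshold that sequential VSD can beat. No in-range threshold schedule gives more than a polynomial advantage over random search. Aiming well above the desired fitness can give an exponential one.

The results assume a design prior fixed independently of $f$. They cover a trained classifier or a restricted variational family only when Assumption 2.2 holds. With low noise, $\kappa$ is large and the bounds may not bind at laboratory budgets. The exact exponent in Theorem 2.3, and whether $B^2$ can be replaced by $B$, remain open.

## A Analysis for General Gaussian Processes

### A.1 Background

We use the elementary bounds
$$e^{-(z+2)^2/2}\le\bar\Psi(z)\le\tfrac12e^{-z^2/2}\qquad(z\ge0),\tag{2}$$
$$e^{-c^2}\bar\Psi(z)^2\le\bar\Psi(z+c)\le e^{-zc}\bar\Psi(z)\qquad(z\in\mathbb R,\ c\ge0).\tag{3}$$
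The first inequality in (3) is Cauchy–Schwarz applied to the likelihood ratio of two unit-variance normals whose means differ by $c$.

For $\nu>0$, let $\lambda_v(a)=\bar\Psi((v-a)/\nu)$. Since $\bar\Psi$ is log-concave, $\lambda_u/\lambda_\tau$ is nondecreasing when $-\infty\le\tau\le u<\infty$. Let $a$ be any real random variable and $\varphi$ any bounded nondecreasing function. Chebyshev's covariance inequality, under the law of $a$ tilted by $\lambda_\tau$, gives
$$\frac{\mathbb E[\varphi(a)\lambda_\tau(a)]}{\mathbb E[\lambda_\tau(a)]}\le\frac{\mathbb E[\varphi(a)\lambda_u(a)]}{\mathbb E[\lambda_u(a)]}.\tag{4}$$

We also use Gaussian isoperimetry (Borell, 1975): if a set has standard Gaussian measure at least $1/2$, its Euclidean $w$-neighbourhood has measure at least $1-\bar\Psi(w)$.

### A.2 Auxiliary results

The first lemma says that the tail of a realized landscape falls at least as fast as a normal tail. This holds relative to its own value at a lower level, however small that value is.

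**Lemma A.1.** *Let $f$ and $p$ be as in Assumption 2.1. Let $\nu>0$, $r^2=1+\nu^2$ and*
$$N_f(a)=\mathbb P[f(x)+\nu\epsilon_1>ra\mid f],\qquad x\sim p,\quad\epsilon_1\sim\mathcal N(0,1).$$
*For any $b,d\ge0$ and $w>0$, with probability at least $1-4e^{-w^2/2}$,*
$$N_f\big(\sqrt{b^2+d^2}+4w\big)\le e^{-d^2/2}N_f(b).$$

*Proof.* Take independent copies $g$ of $f$ and $\epsilon_2$ of $\epsilon_1$. Set $F=(f(x)+\nu\epsilon_1)/r$ and $G=(g(x)+\nu\epsilon_2)/r$. Write $Q$ for probability over $(x,\epsilon_1,\epsilon_2)$ with $f,g$ fixed.

Define $a>0$ and $\phi$ by $(b+3w,d+2w)=a(\cos\phi,\sin\phi)$. Then $a\le\sqrt{b^2+d^2}+4w$, so it suffices to bound $N_f(a)$.

*Rotation.* Let $F'=F\cos\phi+G\sin\phi$ and $G'=F\sin\phi-G\cos\phi$. These have the same form as $F,G$, with rotated fields $f',g'$ that are again independent copies of $f$, and with independent standard normal noises. Moreover,
$$\{F>a,\ |G|\le w\}\subseteq\{F'>b+2w,\ G'>d+w\}.\tag{5}$$

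*The left event.* Given $(f,x,\epsilon_1)$, the variable $G$ is centred normal with variance at most one. Hence $\mathbb E[Q(F>a,|G|>w)\mid f]\le2\bar\Psi(w)N_f(a)$. By Markov's inequality, except with probability $4\bar\Psi(w)$, the left event in (5) has $Q$-mass at least $N_f(a)/2$.

*The right event.* In the same way, given $f'$, the right event has expected $Q$-mass at most $\bar\Psi(d+w)N_{f'}(b+2w)$. By (2) and Markov's inequality, except with probability $e^{-w^2/2}$, its mass is at most $\frac12e^{-d^2/2}N_{f'}(b+2w)$.

*Returning to $f$.* Write $f=A\xi$, with $\xi$ standard Gaussian and the rows of $A$ of norm at most one. If $\|\xi-\tilde\xi\|\le w$, then $\tilde f=A\tilde\xi$ satisfies $\|f-\tilde f\|_\infty\le w\le rw$. It follows that
$$N_f(b+2w)\le N_{\tilde f}(b+w)\le N_f(b).$$
Let $m$ be a median of $N_f(b+w)$. By isoperimetry, each of $N_f(b)\ge m$ and $N_f(b+2w)\le m$ fails with probability at most $\bar\Psi(w)$. Since $f'$ has the law of $f$, we get $N_{f'}(b+2w)\le m\le N_f(b)$ except with probability $2\bar\Psi(w)$.

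Together these give $N_f(a)\le e^{-d^2/2}N_f(b)$. The total failure probability is at most $6\bar\Psi(w)+e^{-w^2/2}\le4e^{-w^2/2}$. ∎

The second lemma compares VSD with a better informed sampler. We state it in a form that also covers noiseless evaluations.

Let $\mathcal F_t\subseteq\mathcal H_t\subseteq\sigma(\mathcal F_t,f)$. Suppose that, given $\mathcal H_t$, a measurement at $x$ has law $\mathcal N(a_t(x),\nu_t(x)^2)$, where $\nu_t\ge0$ is $\mathcal F_t$-measurable. Let $\lambda_t(x,v)$ be its conditional probability of exceeding $v$. Then $\ell_t(x)=\mathbb E[\lambda_t(x,\tau_t)\mid\mathcal F_t]$.

**Lemma A.2.** *Under Assumption 2.2, let $u_t\in[\tau_t,\infty]$ be $\mathcal F_t$-measurable. Call an evaluation of round $t$ a crossing if $y>u_t$. Define, with $0/0=0$,*
$$c_t=\frac{\mathbb E_p[\lambda_t(x,\tau_t)\lambda_t(x,u_t)]}{\mathbb E_p[\lambda_t(x,\tau_t)]}.$$
*For every $\eta>0$,*
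$$\mathbb P\Big[\text{a crossing occurs by round }T\text{ and }\max_{t\le T}c_t\le\eta\Big]\le2\sqrt{n\eta}.$$

*Proof.* Let $K=(\Lambda T\eta)^{-1/2}$. We may assume $K\ge1$, since otherwise the bound exceeds one. Call $x$ *overrated* in round $t$ if $\ell_t(x)>K\lambda_t(x,\tau_t)$, and let $O_t(x)$ be the indicator of this event.

*Overrated crossings.* We claim that
$$\mathbb E[O_t(x)\lambda_t(x,u_t)\mid\mathcal F_t]\le K^{-1}\,\mathbb E[\lambda_t(x,u_t)\mid\mathcal F_t].\tag{6}$$
If $u_t=\infty$, the left side vanishes. It also vanishes if $\nu_t(x)=0$, since then $\lambda_t(x,u_t)>0$ forces $\lambda_t(x,\tau_t)=1$. Otherwise, (6) with $\tau_t$ in place of $u_t$ holds by the definition of $O_t$. Given $\mathcal F_t$, the indicator $O_t(x)$ is a nonincreasing function of $a_t(x)$. So (4) with $\varphi=-O_t(x)$ gives (6).

Let $t^\circ$ be the first round with a crossing. The event $\{t\le t^\circ\}$ belongs to $\mathcal F_t$, and the rounds up to $t^\circ$ contain at most $B$ crossings. Average (6) over each design and sum over these rounds. The expected number of crossings at overrated designs in them is at most $B/K$.

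*Other crossings.* Fix an evaluation of round $t$. Given $\mathcal H_t$, the probability that it is a crossing at a design that is not overrated is at most
$$\Lambda\sum_x\frac{p(x)K\lambda_t(x,\tau_t)}{\mathbb E_p[\ell_t]}\lambda_t(x,u_t)=\Lambda Kc_tW_t,\qquad W_t=\frac{\mathbb E_p[\lambda_t(x,\tau_t)]}{\mathbb E_p[\ell_t]}.$$
Since $\mathbb E[W_t\mid\mathcal F_t]=1$, this happens together with $c_t\le\eta$ with probability at most $\Lambda K\eta$.

Adding the two cases gives $B/K+BT\Lambda K\eta=2\sqrt{n\eta}$. ∎

Under Assumption 2.1 we take $\mathcal H_t=\sigma(\mathcal F_t,f)$, so that $\lambda_t=\ell^*$. Applying (4) to $a=f(x)$ with $x\sim p$, and $\varphi=\lambda_{u_t}$, gives
$$c_t\le h(u_t)\qquad\text{for finite }u_t.\tag{7}$$

### A.3 Proofs of the main results

**Proof of Proposition 2.1.** Use Lemma A.1 with $\nu^2=\sigma^2/2$, so that $s^2=r^2+\nu^2$. Put
$$\alpha=\frac1{2r^2}-\frac1{2s^2}=\frac1{2\kappa s^2}.$$

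*One interval of levels.* Fix $v,w\ge1$ and set $b=rv/s^2\le v/r$. Let $y_1,y_2$ be two measurements of the same $x\sim p$. Their mean is $f(x)+\nu\epsilon_1$, and $y_1$ equals this mean plus an independent $\mathcal N(0,\nu^2)$ variable. If both exceed $u$, so does their mean. Since $v-rb=\nu^2v/s^2$, for all $u\in[v,v+1]$ we have
$$\mathbb E_p[\ell^*(x,u)^2]\le N_f(v/r),\qquad Z(u)\ge N_f(b)\,\bar\Psi\Big(\frac{\nu v}{s^2}+\frac1\nu\Big).$$
With probability at least $1-4e^{-w^2/2}$,
$$N_f(v/r)\le\exp\Big(-\frac{v^2}{2r^2}+\frac{b^2}2+\frac{4wv}r\Big)N_f(b).$$
Indeed, if $v/r-4w\ge b$, this follows from Lemma A.1 with $d^2=(v/r-4w)^2-b^2$. Otherwise the exponent is nonnegative, and monotonicity of $N_f$ suffices.

Now use (2) and the identity $b^2+\nu^2v^2/s^4=v^2/s^2$. On the same event,
$$\sup_{u\in[v,v+1]}\log h(u)\le-\alpha v(v-C'w),\tag{8}$$
where $C'$ depends only on $\sigma$, and does so continuously.

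*All levels.* Let $u_0$ be the lower limit on $u$ in the proposition. Apply (8) with $v_j=u_0+j$ and $w_j=\sqrt{2\log(8/\delta)+2j}$ for $j=0,1,\dots$. The failure probabilities sum to at most $\delta$.

Since $j-C'\sqrt{2j}\ge-C'^2/2$, a large enough $C_\sigma$ ensures that $v_j\ge1$ and $v_j-C'w_j\ge\sqrt{\log(1/\eta)/\alpha}$ for all $j$. The right side of (8) is then at most $\log\eta$. ∎

**Proof of Theorem 2.2.** Take $\eta=\delta^2/(16n)$ and $u_t=\max\{\tau_t,u^*\}$. For large enough $C_\sigma$, Proposition 2.1 gives $\sup_{u\ge u^*}h(u)\le\eta$ except with probability $\delta/2$. By (7) and Lemma A.2, a crossing occurs on this event with probability at most $\delta/2$. Neither step restricts $\mathcal F_1$. For in-range thresholds, $Y_t\le u^*$ follows by induction on $t$. ∎

**Proof of Theorem 2.3.** All $o(1)$ terms here depend only on $n$ and $\sigma$. Set
$$\eta=\frac1{n\log n},\qquad L=\log\frac1\eta,\qquad J=\lceil\kappa+\tfrac12\rceil,\qquad v_i=-L^{1/4}+i\sigma\sqrt L\quad(0\le i\le J).$$

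*A barrier at polynomial rarity.* We have $\sqrt{2\kappa s^2}=\sigma\sqrt{\kappa(\kappa+1)}<\sigma J$. So Proposition 2.1 with $\delta=1/L$ gives $h(v_J)\le\eta$ with probability $1-o(1)$. Also $\mathbb E[1-Z(v_0)]\le\bar\Psi(L^{1/4}/s)$, so $Z(v_0)\ge1/2$ with probability $1-o(1)$.

By (3) with $c=\sqrt L$,
$$Z(v_{i+1})\ge\eta\,h(v_i)Z(v_i).$$
On the two events above, the first index $i^*$ with $h(v_{i^*})\le\eta$ therefore satisfies $Z(v_{i^*})\ge z:=\eta^{2J}/2$.

*The barrier is not crossed.* For each fixed $i$, apply Lemma A.2 with $u_t=v_i$ if $\tau_t\le v_i$, and $u_t=\infty$ otherwise. Because thresholds are in range, the first measurement above $v_i$ is a crossing. By (7),
$$\mathbb P[Y_T>v_i,\ h(v_i)\le\eta]\le2/\sqrt{\log n}.$$
A union bound over $i$ gives $Y_T\le v_{i^*}$ with probability $1-o(1)$. On that event, $Z(\tau_t)\ge z$ for all $t\le T$.

*Rare designs are missed.* Let $\rho=n^{-(2\kappa+4)}$. We have $q_t\le p/\mathbb E_p[\ell_t]$ and $\mathbb E_p[\ell_t]=\mathbb E[Z(\tau_t)\mid\mathcal F_t]$. Hence each design $x$ of round $t$ satisfies
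$$\mathbb P[x\in\mathcal S,\ Z(\tau_t)\ge z]\le\frac{\Lambda\rho}z\,\mathbb E\Big[\frac{Z(\tau_t)}{\mathbb E_p[\ell_t]}\Big]=\frac{\Lambda\rho}z.$$
The sum over all evaluations is at most $n\rho/z$. This is $o(1)$ because $2J<2\kappa+3$. ∎

## B Analysis of the Examples

We write "w.h.p." for "with probability tending to one".

### B.1 Background

We use three published inequalities. In the first two, $x$ is uniform on $\{\pm1\}^M$.

- **Hanson–Wright** (Rudelson & Vershynin, 2013). If $0\preceq\Sigma\preceq I$ and $0<\varepsilon\le1$, then $\mathbb P[|x^\top\Sigma x-\operatorname{tr}\Sigma|>\varepsilon M]\le2e^{-c\varepsilon^2M}$, for an absolute constant $c>0$.
- **Kolmogorov's lower bound** (Ledoux & Talagrand, 1991, Lemma 8.1). For each $\varepsilon>0$ there is $K$ such that $\mathbb P[\langle a,x\rangle>v]\ge e^{-(1+\varepsilon)v^2/2}$ whenever $\|a\|_2=1$ and $K\le v\le1/(K\|a\|_\infty)$.
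- **Hypercontractivity** (O'Donnell, 2014, Ch. 10). For each $m\ge2$ there is $A=A(m,|\mathcal V|)$ such that every $\psi:\mathcal V^M\to\mathbb R$ satisfies $\|\psi\|_m^2\le\sum_iA^i\|\psi^{=i}\|_2^2$. Norms are under the uniform law, and $\psi^{=i}$ is the orthogonal component of degree $i$.

### B.2 Proof of Theorem 4.1

The upper bound is Theorem 2.2. For the lower bound, fix $\varepsilon\in(0,1)$ and let $u=(1-\varepsilon)\sqrt{\log T/\alpha}$, with $\alpha=1/(2\kappa s^2)$. Then $u^2=O(\sqrt M)$. We show that $\mathbb P[Y_T\le u]\to0$.

Let $\hat g_t$ and $\Sigma_t$ be the posterior mean and covariance of $g$. The matrix determinant lemma and the AM–GM inequality give
$$\sum_{t\le N}\log\Big(1+\frac{\sigma_t^2(x_t)}{\sigma^2}\Big)=\log\det\Sigma_{N+1}^{-1}\le M\log\Big(1+\frac N{M\sigma^2}\Big).\tag{9}$$

*The landscape is learned.* At least half of all designs have $\mu_t(x)\ge0$. So whenever $\tau_t\le u$, we have $\mathbb E_p[\ell_t]\ge\frac12\bar\Psi(u/\sigma)$ and hence $q_t\le e^{O(\sqrt M)}p$.

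Suppose also that $\operatorname{tr}\Sigma_t>M/\log M$. Since $\sigma_t^2(x)=x^\top\Sigma_tx/M$, Hanson–Wright gives $\sigma_t^2(x_t)\ge1/(2\log M)$ except with probability $e^{-\Omega(M/\log^2M)}$. By (9), this cannot occur in each of the first $M^2$ rounds. The trace is nonincreasing in $t$. So, with $t_0=M^2+1$, w.h.p. either $Y_T>u$ or $\operatorname{tr}\Sigma_{t_0}\le M/\log M$.

*Uniform control.* We apply Doob's maximal inequality to three martingales. The first is $\hat g_t-\hat g_{t_0}$ for $t\ge t_0$, closed by $g-\hat g_{t_0}$, whose conditional mean square is $\operatorname{tr}\Sigma_{t_0}$. The second is $\mathbb E[\|g\|_\infty\mid\mathcal F_t]$, with mean $O(\sqrt{\log M})$. The third is $\mathbb E[Z(j)\mid\mathcal F_t]$, with mean $\bar\Psi(j/s)$.

Also $\|g\|_2^2=(1+o(1))M$ w.h.p. It follows that w.h.p. either $Y_T>u$ or, for all $t\ge t_0$ and all integers $0\le j\le u$,
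$$\|\hat g_t\|_2^2=(1+o(1))M,\qquad\|\hat g_t\|_\infty\le\log M,\qquad\mathbb E[Z(j)\mid\mathcal F_t]\le u^2e^{-j^2/(2s^2)}.\tag{10}$$

*The record advances.* Consider a round in which the $\mathcal F_t$-measurable conditions (10) hold and $\tau_t\le u$. Kolmogorov's bound gives $p(\mu_t>a)\ge e^{-a^2/2-o(u^2)}$ uniformly for $0\le a\le u$.

If $\tau_t\in[j,j+1)$ with $j\ge0$, take $a=j/(1+\sigma^2/2)$. Then
$$\mathbb P[y_t>j+1\mid\mathcal F_t]\ge\frac{p(\mu_t>a)\,\bar\Psi((j+1-a)/\sigma)^2}{\mathbb E[Z(j)\mid\mathcal F_t]}\ge e^{-\alpha j^2-o(u^2)}\ge T^{-1+\varepsilon}$$
for large $T$. The middle step uses (2) and $a^2/2+(j-a)^2/\sigma^2=j^2/(2+\sigma^2)$. If $\tau_t<0$, the designs with $\mu_t\ge0$ give $\mathbb P[y_t>0\mid\mathcal F_t]\ge1/8$.

At most $\lceil u\rceil+2$ such advances take the record above $u$. Split the rounds from $t_0$ to $T$ into that many nearly equal blocks. The probability that some block has no advance, while (10) and $\tau_t\le u$ hold throughout it, is at most $O(u)\exp(-\Omega(T^\varepsilon/u))$. This tends to zero. ∎

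### B.3 Proof of Theorem 4.2

*Splitting by degree.* The kernel is a product over sites. Under the uniform law, each factor has eigenvalue $\omega=(1-e^{-\theta/M})/|\mathcal V|$ on mean-zero functions and $1-(|\mathcal V|-1)\omega$ on constants. So the eigenvalues of $k$ in degree $i$ are at most $(\theta/M)^i$.

Write $f=f_0+\zeta$, where $f_0$ contains the degrees at most $D$. The two parts are independent. The field $\zeta$ has constant variance
$$\nu^2=\mathbb P\big[\mathrm{Bin}(M,(|\mathcal V|-1)\omega)>D\big],$$
which converges to a positive Poisson tail probability.

Let $\mathcal H_t=\sigma(\mathcal F_t,f_0)$. Given $\mathcal H_t$, the value $\zeta(x)$ is normal with some mean $b_t(x)$ and variance $\nu^2-V_t(x)$. Here $V_t=\sum_l\psi_l^2$, where the $\psi_l$ form an orthonormal basis for the span of the kernel sections at evaluated designs, in the reproducing kernel Hilbert space of $\zeta$. There are at most $M^D$ of them. The function $V_t$ is $\mathcal F_t$-measurable and nondecreasing in $t$.

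*High degrees stay unknown.* Fix $m\ge2$. For large $M$, hypercontractivity and the eigenvalue bound give
$$\|\psi_l\|_m^2\le\max_{i>D}(A\theta/M)^i=O(M^{-D-1}).$$
By Minkowski's inequality, $\|V_T\|_{m/2}=O(1/M)$ for every design sequence. As $m$ is arbitrary, $p(V_T>M^{-1/2})$ decays faster than any power of $M$.

Reveal the evaluations one at a time. For fixed $x$, the conditional mean of $\zeta(x)$ is then a martingale with conditionally Gaussian increments and predictable variation $V_t(x)$. The exponential martingale inequality gives
$$\mathbb P\Big[\max_{t\le T}|b_t(x)|>M^{-1/8},\ V_T(x)\le M^{-1/2}\Big]\le2e^{-M^{1/4}/2}.$$
Let $\mathcal E$ be the set of $x$ with $V_T(x)>M^{-1/2}$, or $\max_t|b_t(x)|>M^{-1/8}$, or $|f_0(x)|>\log M$. By these bounds and Markov's inequality, for every fixed $c$ we have $p(\mathcal E)\le M^{-c}$ w.h.p.

*Comparison with a noisy landscape.* Define $\ell^*$, $Z$ and $h$ for the landscape $f_0$ with noise variance $\nu^2$. Let $\eta=M^{-D-1}$. Proposition 2.1 with $\delta=1/M$ provides $u=C\sqrt{\log M}$ such that $h(u)\le\eta$ w.h.p. Also $p(f_0\ge-u)\ge1/2$ w.h.p., so $Z(u)\ge\frac12\bar\Psi(2u/\nu)=M^{-O(1)}$.

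For large $M$, all $x\notin\mathcal E$ and all $v\le u$,
$$\tfrac12\ell^*(x,v)\le\lambda_t(x,v)\le2\ell^*(x,v).$$
Indeed, if $v<-2\log M$, both probabilities lie in $[1/2,1]$. Otherwise their arguments in $\bar\Psi$ are $O(\log M)$ and differ by $O(M^{-1/8})$, while $|(\log\bar\Psi)'(z)|\le1+|z|$.

Take $u_t=u$ if $\tau_t\le u$, and $u_t=\infty$ otherwise. In the second case $c_t=0$. In the first, on the events above, (4) and $Z(\tau_t)\ge Z(u)$ give
$$c_t\le\frac{4h(u)Z(\tau_t)+p(\mathcal E)}{(Z(\tau_t)-p(\mathcal E))/2}\le9\eta.$$
The first measurement above $u$ is a crossing, because thresholds are in range. Lemma A.2 now yields $\mathbb P[Y_T>u]\le6\sqrt{n\eta}+o(1)=o(1)$. ∎

### B.4 Proofs of Proposition 4.3 and Corollary 4.4

**Proof of Proposition 4.3.** Since $|\mathcal X|\le1/p_{\min}$, except with probability $\delta/2$ we have
$$|f(x)-\mu_t(x)|\le\sqrt{2R}\,\sigma_t(x)\quad\text{for all }x\text{ and }t\le T.$$
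The designs with $\ell_t(x)<e^{-R}\max\ell_t$ have $q_t$-mass at most $e^{-R}/p_{\min}$. So, except with further probability $\delta/2$, none is ever drawn. We work on these two events. The case $t=1$ gives $|f|\le\sqrt{2R}$, and hence $|\mu_t|\le2\sqrt{2R}\le\tau/2$.

Fix $t$. Put $s_t^2=\sigma_t^2+\sigma^2$ and $z=\min_x(\tau-\mu_t(x))/s_t(x)$, so that $\tau/(2s)\le z\le2\tau/\sigma$. By (3), $(\tau-\mu_t(x_t))/s_t(x_t)\le z+R/z$. For a maximizer $x^*$ of $f$, it follows that
$$\mu_t(x^*)+zs_t(x^*)\le\tau\le\mu_t(x_t)+zs_t(x_t)+Rs/z.$$
At every design we also have
$$\frac{\sigma_t^2}{2s}\le s_t-\sigma\le\frac{\sigma_t^2}{2\sigma},\qquad|f-\mu_t|\le\sqrt{2R}\,\sigma_t\le\frac{z\sigma_t^2}{2s}+\frac{Rs}z.$$
Combining these inequalities gives
$$f(x^*)-f(x_t)\le\frac{z\sigma_t^2(x_t)}\sigma+\frac{3Rs}z\le\frac{2\tau\sigma_t^2(x_t)}{\sigma^2}+\frac{6Rs^2}\tau.$$
Sum over $t$ and substitute the value of $\tau$. ∎

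**Proof of Corollary 4.4.** Take $\delta=1/M$ and $T=\lceil CM\log M\rceil$. Then $R=O(M)$, and (9) allows $\Gamma=O(M\log M)$. For large $M$, the implied constants do not depend on $C$. For large $C$, Proposition 4.3 therefore bounds the average regret by $0.1\sqrt M$ w.h.p.

W.h.p. we also have $\max f=\|g\|_1/\sqrt M\ge0.79\sqrt M$, and all noise terms are $o(\sqrt M)$. So some measurement exceeds $\sqrt M/2$.

Conversely, if $T\le\exp(M/(9\kappa s^2))$, then Theorem 2.2 with $\delta=1/M$ has $u^*<\sqrt M/2$ for large $M$. Under either restriction on the thresholds, w.h.p. no measurement exceeds $\sqrt M/2$. ∎
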